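# VARIABILITY SENSITIVE STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

The two variability criteria of Baykal-Gürsoy and Ross are studied in finite zero-sum stochastic games. For the expected time-average variability, the value may depend on whether the lower or the upper limit of the averages is paid. For every continuous variability function we determine the worst-case difference exactly, and hence we find when the Mertens–Neyman equality of the two values persists. For the time-average expected variability, every game has a value if and only if the criterion is monotone along mixtures of reward distributions. The variance penalized reward passes the first test and fails the second. Its value under the first criterion is the least fixed point of an operator built from ordinary stochastic games.

**1. Introduction.** Our subject is two-person zero-sum stochastic games with finitely many states and actions. Player 1 receives a reward $R_m$ at epoch $m$, and the usual payoff is the limit of $\bar R_n=(R_1+\dots+R_n)/n$. This limit need not exist, but Mertens and Neyman [15] proved that the ambiguity is harmless:

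$$\sup_\sigma\inf_\tau E_{\sigma\tau}\Big[\liminf_{n}\bar R_n\Big]=\inf_\tau\sup_\sigma E_{\sigma\tau}\Big[\limsup_{n}\bar R_n\Big].\tag{1}$$

For a single decision maker, Baykal-Gürsoy and Ross [1] introduced two criteria that are sensitive to fluctuations in the rewards. Both use a continuous *variability function* $h(x,y)$ of a reward $x$ and an average reward $y$. The *expected time-average variability* and the *time-average expected variability* are built, respectively, from

$$N_n=\frac1n\sum_{m=1}^n h(R_m,\bar R_n)\qquad\text{and}\qquad K_n=\frac1n\sum_{m=1}^nE\big[h(R_m,E\bar R_n)\big].$$

For $h(x,y)=x-\lambda(x-y)^2$ the second is the criterion of Filar *et al.* [9].

In this paper we ask which of these criteria retain property (1) when there is an opponent. Define

$$\underline\nu=\sup_\sigma\inf_\tau E_{\sigma\tau}\big[\liminf_n N_n\big],\qquad \overline\nu=\inf_\tau\sup_\sigma E_{\sigma\tau}\big[\limsup_n N_n\big],$$

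$$\underline\kappa=\sup_\sigma\inf_\tau\liminf_n K_n,\qquad \overline\kappa=\inf_\tau\sup_\sigma\limsup_n K_n .$$

By Martin [14] and Maitra and Sudderth [13], $\underline\nu$ and $\overline\nu$ are each the value of a game. Those results do not compare the two values.

The closest earlier work concerns vector payoffs. Blackwell [3] showed that in a repeated matrix game every closed convex set is approachable or excludable, and that a nonconvex set may be neither. Shimkin and Shwartz [20] extended approachability to stochastic games with a recurrence property. Milman [16] treated general stochastic games and gave conditions for approaching a set from every initial state. These results do not cover targets that can be reached only with some probability, as is typical of multichain problems. Such targets are treated under perfect information by Chatterjee and Doyen [6], for conjunctions of average reward constraints, and by Gimbert and Kelmendi [11], for submixing payoffs. For *expected* vector payoffs, failures of determinacy appear in Chen *et al.* [8] and Flesch *et al.* [10]. Neyman [17] studies how far the robustness in (1) extends among linear evaluations. We know of no earlier characterization of the nonlinear criteria that satisfy (1).

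In §3 we associate with $h$ a number $\Delta$, which measures how far the low and high regions of the criterion are from being separated by a convex set. After preparations in §4, we prove in §5 that

$$\sup_{\text{games}}\ (\overline\nu-\underline\nu)=\Delta .$$

Moves may be simultaneous, and the law of motion is arbitrary.

In §6 we show that $\underline\kappa=\overline\kappa$ in all games only under a much stronger condition, which amounts to separation by hyperplanes.

In §7 we turn to the variability functions proposed in [1]. Among their moment penalties, only the variance has $\Delta=0$, and for it we give a formula for the value. Open problems are listed in §8.

**2. Preliminaries.** Fix a nondegenerate interval $J\subseteq\mathbb R$ and a continuous function $h$ on $J^2$. A *game* $\Gamma$ has a finite state space $\mathscr S$, finite action sets, a law of motion $p(s'|s,a,b)$, and rewards $r(s,a,b)\in J$. At epoch $m$ both players know the state $S_m$ and the past, and they choose actions $A_m$ and $B_m$ simultaneously. Strategies may be randomized and history dependent. We regard $\underline\nu\le\overline\nu$ and $\underline\kappa\le\overline\kappa$ as functions of the initial state.

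By a *law* we mean a finitely supported probability measure $\mu$ on $J$. Write $\bar\mu$ for its mean, and let

$$H(\mu)=\int h(x,\bar\mu)\,\mu(dx).$$

Let $\mathscr Z$ be the simplex of probability vectors on triples $(s,a,b)$, and let $Z_n\in\mathscr Z$ be the vector of frequencies through epoch $n$. Let $f(z)$ be the value of $H$ at the law of $r$ under $z$. That law is affine in $z$, the function $f$ is continuous, and

$$N_n=f(Z_n),\qquad K_n=f(EZ_n).$$

The lower and upper limits of $f(Z_n)$ do not change when finitely many epochs are deleted. Hence player 1 can switch at any stopping time to a strategy that guarantees $\underline\nu-\epsilon$ from the current state. Player 2 can do the same with $\overline\nu+\epsilon$. The decision to switch may be privately randomized, by Kuhn's theorem.

An *ordinary game* is a finite stochastic game evaluated by the average $\bar g_n$ of stage payoffs $g_m=g(S_m,A_m,B_m)$. We use three facts about such games.

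(A) (Shapley [19].) For $0<\theta<1$, the discounted value $v_\theta$ is the unique solution of

$$v_\theta(s)=\operatorname{val}_{a,b}\Big[\theta g(s,a,b)+(1-\theta)\sum_{s'}p(s'|s,a,b)v_\theta(s')\Big].$$

(B) (Bewley and Kohlberg [2].) For some $\omega\in(0,1]$ and all small $\theta$, $v_\theta$ is a convergent power series in $\theta^\omega$. Its limit $v$ as $\theta\to0$ is called the *value*.

(C) (Mertens and Neyman [15].) For each $\epsilon>0$, player 1 has a strategy that guarantees $E[\liminf\bar g_n]\ge v(S_1)-\epsilon$, and also $E\bar g_n\ge v(S_1)-\epsilon$ for all large $n$. The symmetric statement, with upper limits, holds for player 2.

Making some states absorbing, with their values as stage payoffs, does not change the value of an ordinary game. Indeed, either player can follow a strategy from (C) for the new game until such a state is reached, and then switch to one for the old game.

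**3. Humps and dips.** We say that $H$ has a *hump at level* $c$ if two laws with $H<c$ have a mixture with $H>c$. It has a *dip at level* $c$ if two laws with $H>c$ have a mixture with $H<c$. The following example shows what happens when both occur.

EXAMPLE 1. Let $h(x,y)=-|x-y|$. Four states, called hubs, lie on a ring. The owner of a hub may either tour a cycle attached to it or pass to the next hub. Player 1 owns the first two hubs, whose cycles have rewards $(0,0,0,1)$ and $(0,0,0,-1)$. Player 2 owns the other two, whose cycles have constant rewards $1$ and $-1$.

Each cycle of player 1 has $H=-3/8$, and their equal mixture has $H=-1/4$. By making very long stays at both of his hubs, player 1 can bring $N_n$ close to $-1/4$ on every turn. Player 2 can deny him further turns only by settling at one hub, and then $N_n\to0$. Thus $\overline\nu\ge-1/4$.

In the same way player 2 can bring $N_n$ close to $-1$ on every turn, and if player 1 settles then $N_n\to-3/8$. Thus $\underline\nu\le-3/8$. □

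Say that two levels $\alpha\le\beta$ *interlock* if

$$\operatorname{conv}\{H\le\alpha\}\cap\{H\ge\beta\}\ne\emptyset\quad\text{and}\quad\operatorname{conv}\{H\ge\beta\}\cap\{H\le\alpha\}\ne\emptyset .$$

Equivalently, no convex set contains one of the two regions and misses the other. Define

$$\Delta=\sup\{\beta-\alpha:\ \alpha\text{ and }\beta\text{ interlock}\}\in[0,\infty].$$

PROPOSITION 1. *We have $\Delta>0$ if and only if $H$ has a hump and a dip at the same level.*

PROOF. A hump and a dip at level $c$ make $c-\epsilon$ and $c+\epsilon$ interlock for small $\epsilon$.

Conversely, let $\alpha<\beta$ interlock. Take laws $\mu_1,\dots,\mu_k$ with $H\le\alpha$ that have a mixture with $H\ge\beta$. Let $M_j$ be the maximum of $H$ over mixtures of $\mu_1,\dots,\mu_j$. If $c\in(\alpha,\beta)$ differs from every $M_j$, then $M_{j-1}<c<M_j$ for some $j$. A law attaining $M_j$ is a mixture of $\mu_j$ and a law with $H\le M_{j-1}$, so there is a hump at level $c$. Thus all but finitely many levels in $(\alpha,\beta)$ carry a hump. The same is true of dips. □

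PROPOSITION 2. *If $\alpha$ and $\beta$ interlock and $\epsilon>0$, there is a game with perfect information and deterministic transitions in which $\underline\nu\le\alpha+\epsilon$ and $\overline\nu\ge\beta-\epsilon$.*

PROOF. Take laws $\mu_1,\dots,\mu_k$ with $H\le\alpha$ and a mixture $\sum c_i\mu_i$ with $H\ge\beta$. Take also laws $\mu_1',\dots,\mu_l'$ with $H\ge\beta$ that have a mixture with $H\le\alpha$. At the cost of $\epsilon$ in these inequalities, we may assume that the $\mu_i$ and $\mu_i'$ have rational probabilities. Each is then the empirical law of a finite cycle of rewards.

Form a ring as in Example 1, with $k$ consecutive hubs of player 1 carrying the $\mu_i$, followed by $l$ hubs of player 2 carrying the $\mu_i'$. Passing earns any fixed reward.

If player 1 begins his $j$th turn at epoch $t$, let him spend $c_ijt+O(1)$ epochs at his $i$th hub. If he has infinitely many turns, the empirical laws at the ends of his turns converge to $\sum c_i\mu_i$. Otherwise the empirical law converges to some $\mu_i'$. In both cases $\limsup N_n\ge\beta-\epsilon$. The corresponding strategy of player 2 ensures $\liminf N_n\le\alpha+\epsilon$. □

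**4. Stopped games.** We first need a version of (C) in which the expected loss of value over a block of epochs is polynomially small. The strategy is that of Mertens and Neyman [15]. We include the proof because the rate is essential.

LEMMA 1. *For each ordinary game there is a $\rho>0$ with the following property. Given $\epsilon>0$, for every sufficiently large $n$ player 1 has a strategy such that, for all initial states $s$ and all strategies of player 2,*

$$E\bar g_n\ge v(s)-\epsilon,\qquad Ev(S_{n+1})\ge v(s)-n^{-\rho}.$$

*The symmetric statement holds for player 2.*

PROOF. We may assume $|g|\le1$ and $\epsilon\le1$. Put $\theta(x)=x^{-1-\omega}$ and $u(x,s)=v_{\theta(x)}(s)$. By (B), as $x\to\infty$,

$$u(x,s)-v(s)=O(x^{-\omega}),\qquad \partial_xu(x,s)=O(x^{-1-\omega-\omega^2})=o(\theta(x)).$$

Let $x_1=M=n^{1/3}$. At epoch $m$, player 1 uses an optimal mixed action in (A) for $\theta_m=\theta(x_m)$, and then sets

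$$x_{m+1}=\max\{M,\ x_m+g_m-u(x_m,S_{m+1})+\epsilon/2\}.$$

Let $Y_m=u(x_m,S_m)-x_m^{-\omega}/\omega$. Since $|x_{m+1}-x_m|\le3$, we have, uniformly as $M\to\infty$,

$$\begin{aligned}Y_{m+1}-Y_m&=u(x_m,S_{m+1})-u(x_m,S_m)+\theta_m(x_{m+1}-x_m)+o(\theta_m)\\&\ge\big[\theta_mg_m+(1-\theta_m)u(x_m,S_{m+1})-u(x_m,S_m)\big]+\epsilon\theta_m/4 .\end{aligned}$$

The bracket has nonnegative conditional expectation by (A). Also $Y_m-v(S_m)=O(M^{-\omega})$. Consequently

$$Ev(S_m)\ge v(s)-O(M^{-\omega})\ \text{ for all }m,\qquad E\sum_m\theta_m=O(1/\epsilon).\tag{2}$$

The first estimate gives the assertion about $v(S_{n+1})$, with $\rho=\omega/4$. By the second, the expected number of epochs with $x_m=M$ is $O(M^2/\epsilon)=o(n)$. Finally,

$$g_m\ge u(x_m,S_{m+1})-\epsilon/2+(x_{m+1}-x_m)-2\cdot1(x_{m+1}=M).$$

Summing, and using $x_{n+1}\ge x_1$ and (2), gives $E\bar g_n\ge v(s)-\epsilon/2-o(1)$. □

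We identify an affine function $\ell$ on $\mathscr Z$ with the stage payoff given by its values at the vertices. The average of these stage payoffs is then $\ell(Z_n)$. For $C\subseteq\mathscr S$ and $e\in\mathbb R^{\mathscr S}$, the *stopped game* $\Gamma(C,e,\ell)$ is the following ordinary game.

- In $C$, the law of motion is that of $\Gamma$ and the stage payoff is $\ell$.
- Each state $s\notin C$ is absorbing, with stage payoff $e(s)$.
- In each state $s\in C$, player 1 has an additional action, *quit*. It pays $e(s)$ and leads to a new absorbing state with stage payoff $e(s)$.

Play *terminates* when it leaves $C$ or player 1 quits, and the corresponding $e(s)$ is the *terminal payoff*. Note that the strategy sets do not depend on $\ell$.

For a continuously differentiable function $F$, the *tangents* of $F$ are the affine functions

$$\ell_z(\zeta)=F(z)+\nabla F(z)\cdot(\zeta-z),\qquad z\in\mathscr Z.$$

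The next result combines play in blocks, as in [16], with the gradient form of Blackwell's strategy (see [12]). It also keeps track of the terminal payoff.

PROPOSITION 3. *Suppose that the games $\Gamma(C,e,\ell_z)$, $z\in\mathscr Z$, all have the same value $v$. Let $s\in C$ be the initial state and let $\epsilon>0$. Then player 2 has a strategy such that, against each strategy of player 1, there is a bounded random variable $V$ satisfying:*

(i) *$EV\le v(s)+\epsilon$;*

(ii) *if play terminates, $V$ is the terminal payoff;*

(iii) *almost surely, if play does not terminate, then $V\in v(C)$ and $\limsup F(Z_n)\le V+\epsilon$.*

*The same holds for player 1, with $EV\ge v(s)-\epsilon$ and $\liminf F(Z_n)\ge V-\epsilon$.*

PROOF. Choose a finite set $\mathscr L$ of tangents such that every tangent is uniformly within $\epsilon/2$ of a member of $\mathscr L$. Apply Lemma 1, with $\epsilon/2$ and a common $\rho$, to the finitely many corresponding games. Fix an integer $d\ge2/\rho$ and put $n_k=(k+k_0)^d$. Take $k_0$ so large that the lemma applies to every $n_k$ and $\sum_kn_k^{-\rho}\le\epsilon$. Let $t_k=n_1+\dots+n_k$, so that $n_k/t_k=O(1/k)$.

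Block $k$ consists of epochs $t_{k-1}+1,\dots,t_k$. At its start, player 2 selects $\ell^k\in\mathscr L$ within $\epsilon/2$ of the tangent at $Z_{t_{k-1}}$. The selection is arbitrary in the first block and after termination. During the block he follows the $n_k$-epoch strategy of Lemma 1 for $\Gamma(C,e,\ell^k)$.

Let $V_k$ be the value of $v$ at the first state of block $k$. Then $V_k+\sum_{j\ge k}n_j^{-\rho}$ is a bounded supermartingale. Its limit $V$ satisfies (i) and (ii), and it lies in the finite set $v(C)$ if play does not terminate.

Let $G_k$ be the average stage payoff of $\Gamma(C,e,\ell^k)$ during block $k$. Its conditional expectation at the start of the block is at most $V_k+\epsilon/2$. Since $\sum(n_k/t_k)^2<\infty$, the strong law for martingale differences gives

$$\limsup_k\frac1{t_k}\sum_{j\le k}n_jG_j\le V+\epsilon/2\quad\text{almost surely.}\tag{3}$$

Suppose that play does not terminate. Let $\zeta$ be the frequency vector of block $k$, and let $z=Z_{t_{k-1}}$. Then $G_k=\ell^k(\zeta)$ and $Z_{t_k}=z+(n_k/t_k)(\zeta-z)$. Since $\nabla F$ is uniformly continuous on $\mathscr Z$,

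$$t_kF(Z_{t_k})-t_{k-1}F(Z_{t_{k-1}})=n_k\ell_z(\zeta)+o(n_k)\le n_k(G_k+\epsilon/2)+o(n_k).$$

Summing and using (3) gives $\limsup_k F(Z_{t_k})\le V+\epsilon$. Within block $k$ the vector $Z_n$ moves by $O(1/k)$, so (iii) follows. The proof for player 1 is the same, with the inequalities reversed. □

**5. The expected time-average variability.** We now show that no game has a larger gap than the rings of §3 can produce. Reduction to a class of states of equal value is a familiar device for tail payoffs (see [5]). Here the class is selected by means of both values at once. Our main result is the following.

THEOREM 1. *In every game and at every initial state, $\overline\nu-\underline\nu\le\Delta$. The supremum of $\overline\nu-\underline\nu$ over all games equals $\Delta$, and so does the supremum over games with perfect information and deterministic transitions.*

PROOF. By Proposition 2, only the inequality remains to be proved. Suppose that

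$$D=\max_s\,[\overline\nu(s)-\underline\nu(s)]>\Delta ,$$

and let $\mathscr D$ be the set of states attaining the maximum. Let $\alpha$ be the largest value of $\underline\nu$ on $\mathscr D$, and put

$$\beta=\alpha+D,\qquad C=\{s\in\mathscr D:\underline\nu(s)=\alpha\}.$$

Thus $\underline\nu=\alpha$ and $\overline\nu=\beta$ on $C$.

Choose $\eta>0$ with $D-2\eta>\Delta$. The levels $\alpha+\eta$ and $\beta-\eta$ do not interlock. Hence, in $\mathscr Z$, the convex hull of one of the sets $\{f\le\alpha+\eta\}$ and $\{f\ge\beta-\eta\}$ misses the other.

Exchanging the players and replacing $h$ by $-h$ replaces $(\underline\nu,\overline\nu)$ by $(-\overline\nu,-\underline\nu)$. This preserves $\Delta$, $D$ and $\mathscr D$ and, keeping the same $C$, it exchanges the two sets. We may therefore assume that

$$Q=\operatorname{conv}\{z\in\mathscr Z:f(z)\le\alpha+\eta\}$$

misses $\{f\ge\beta-\eta\}$, provided we allow $\alpha$ to be *either the largest or the smallest* value of $\underline\nu$ on $\mathscr D$.

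The set $Q$ is compact, and it is nonempty because $\alpha\ge\min f$. We have

$$f<\beta-\eta\ \text{ on }Q,\qquad f>\alpha+\eta\ \text{ on }\mathscr Z\setminus Q.\tag{4}$$

Let $F(z)=c\operatorname{dist}(z,Q)^2$, with Euclidean distance and with $c>0$ so small that $F\le\eta/2$ on $\mathscr Z$. This function is convex and continuously differentiable. Put $e=\underline\nu-\alpha$, which vanishes on $C$.

*Step 1: for every tangent $\ell$ of $F$, the game $\Gamma(C,e,\ell)$ has value zero on $C$.*

Its value $v$ is nonnegative on $C$, since player 1 may quit. Suppose that $C^+=\{s\in C:v(s)>0\}$ is nonempty. Since $v=e$ on $\mathscr S\setminus C^+$, the remark at the end of §2 shows that $\Gamma(C^+,e,\ell)$ also has value $v$.

Fix $s\in C^+$ and $0<\epsilon<\frac12\min\{\eta,\min_{C^+}v\}$. Apply Proposition 3 for player 1, on the set $C^+$, to the function $\ell$, whose only tangent is itself. Let player 1 follow the resulting strategy in $\Gamma$. When it calls for quitting, or when play leaves $C^+$, he switches to a strategy that guarantees $\underline\nu-\epsilon$ from the current state. This amount equals $\alpha+V-\epsilon$.

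If he never switches, then $\ell\le F\le\eta/2$ gives, almost surely,

$$0<V-\epsilon\le\liminf\ell(Z_n)\le\liminf F(Z_n)\le\eta/2 .$$

Hence $V\le\eta$, and $Z_n\notin Q$ for all large $n$. By (4), $\liminf f(Z_n)\ge\alpha+\eta\ge\alpha+V$.

Combining the two cases, against every strategy of player 2,

$$E[\liminf f(Z_n)]\ge\alpha+EV-\epsilon\ge\alpha+v(s)-2\epsilon>\alpha .$$

This contradicts $\underline\nu(s)=\alpha$.

*Step 2: there are constants $\chi>0$ and $0<\gamma\le\eta$ such that*

$$\overline\nu(s)-\beta\le\chi e(s)-\gamma\qquad\text{for all }s\notin C.\tag{5}$$

For $s\notin\mathscr D$ we have $\overline\nu(s)-\beta<e(s)$. For $s\in\mathscr D\setminus C$ we have $\overline\nu(s)-\beta=e(s)\neq0$, and these numbers all have the same sign, because $\alpha$ is extreme. Take $\chi$ slightly less than 1 if that sign is negative, and slightly greater than 1 otherwise. Then $\overline\nu(s)-\beta<\chi e(s)$ for each of the finitely many $s\notin C$, which gives (5).

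*Step 3: player 2 can guarantee less than $\beta$ from $s\in C$.*

By (4) and compactness, $F(z)\le\epsilon$ implies $f(z)\le\beta-\eta$ when $\epsilon$ is small. By Step 1, Proposition 3 applies to $F$, with $v=0$ on $C$. Let player 2 follow the resulting strategy in $\Gamma$ until play leaves $C$, and then switch to a strategy that guarantees $\overline\nu+\epsilon$.

If play leaves $C$, this guarantee is at most $\beta+\chi V-\gamma+\epsilon$ by (5). If play stays in $C$, then almost surely $V=0$ and every limit point of $Z_n$ satisfies $F\le\epsilon$. In that case $\limsup f(Z_n)\le\beta-\eta\le\beta+\chi V-\gamma$. Since $EV\le\epsilon$,

$$\overline\nu(s)\le\beta-\gamma+(1+\chi)\epsilon .$$

For small $\epsilon$ this contradicts $\overline\nu(s)=\beta$. □

Together with Proposition 1, this gives the characterization.

COROLLARY 1. *The equality $\underline\nu=\overline\nu$ holds in every game if and only if no level carries both a hump and a dip of $H$.*

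The proofs use only that $H$ is continuous on the laws supported by each finite set. They therefore apply to every continuous function of an average of vector payoffs. An example is the regularized Sharpe ratio $\bar\mu/(\delta+\operatorname{sd}\mu)$, with $\delta>0$. The standard deviation is concave in $\mu$, so this ratio has no humps at nonnegative levels and no dips at nonpositive levels. It thus satisfies the analogue of (1) in every game.

**6. The time-average expected variability.** For the second criterion, a single hump or dip is enough to destroy the value.

THEOREM 2. *The equality $\underline\kappa=\overline\kappa$ holds in every game if and only if $H$ has neither humps nor dips. If $H$ has either, there is a game with perfect information in which $K_n$ converges for all pairs of strategies and $\underline\kappa<\overline\kappa$.*

PROOF. Suppose that there are no humps or dips, and that $\underline\kappa(s)<\alpha<\beta<\overline\kappa(s)$. The sets $\{f\le\alpha\}$ and $\{f\ge\beta\}$ are nonempty, compact, convex and disjoint. Choose an affine $\ell$ that is at most $-1$ on the first and at least $1$ on the second, and consider the ordinary game with stage payoff $\ell$. If its value at $s$ is nonnegative, then by (C) player 1 can keep $\ell(EZ_n)>-1$ for all large $n$, so that $\underline\kappa(s)\ge\alpha$. Otherwise player 2 can keep $\ell(EZ_n)<1$, so that $\overline\kappa(s)\le\beta$. Both cases are contradictions.

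For the converse it suffices, by symmetry, to treat a dip. There are then laws $\mu_0,\mu_1$ such that $\varphi(t)=H((1-t)\mu_0+t\mu_1)$ attains its minimum over $[0,1]$ at neither endpoint. Let $[t_0,t_1]$ be a connected component of the set of minimizers. Choose $\delta>0$ with $[t_0-\delta,t_1+\delta]\subseteq[0,1]$.

The game has two closed classes without decisions. In class $i$ the rewards are independent with law $\mu_i$. The first transition leads

- with probability $t_1-t_0+\delta$, to a state where player 1 selects the class;
- with probability $\delta$, to a state where player 2 selects the class;
- with probability $t_0-\delta$, to class 1;
- with the remaining probability, to class 0.

Strategies thus amount to numbers $x\in[0,t_1-t_0+\delta]$ for player 1 and $y\in[0,\delta]$ for player 2, and $K_n\to\varphi(t_0-\delta+x+y)$.

For each $x$, some $y$ puts the argument in $[t_0,t_1]$. Hence $\underline\kappa=\min\varphi$. For each $y$, player 1 can reach every point of $[t_0-\delta+y,\,t_1+y]$. This interval strictly contains $[t_0,t_1]$, so the maximum of $\varphi$ on it exceeds $\min\varphi$. That maximum is continuous in $y$, and therefore $\overline\kappa>\min\varphi$. □

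**7. The variance and other penalties.** We first apply these results to the two families of variability functions suggested in §3 of [1].

PROPOSITION 4. *Let $h(x,y)=x-\sum_{k=1}^K\lambda_k|x-y|^k$. Then $\underline\nu=\overline\nu$ in every game if and only if $\lambda_k=0$ for all $k\ne2$. Moreover, $\underline\kappa=\overline\kappa$ in every game if and only if all the $\lambda_k$ vanish.*

PROOF. Adding a constant to the rewards adds that constant to $H$, so we may assume that 0 is interior to $J$. Let $\psi(x)=\sum\lambda_k|x|^k$. Let $X$ be a finite set of nonzero interior points of $J$, with both signs represented, and let $\mu$ be a law with support $X$ and mean zero. Write $\mu(\psi)$ for $\int\psi\,d\mu$. If $\xi$ is a signed measure on $X$ with total mass 0 and first moment 1, then

$$H(\mu+t\xi)=H(\mu)+t\,[1+\mu(\psi')-\xi(\psi)]+t^2\,[\xi(\psi')-\tfrac12\mu(\psi'')]+o(t^2).\tag{6}$$

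Suppose that $\lambda_k\ne0$ for some $k\ne2$. Separating even and odd parts shows that $1,x,\psi,\psi'$ are linearly independent on every punctured neighborhood of 0. Choose $X$ so that they are independent on $X$. We can then choose $\xi$ so that the linear term in (6) vanishes and the quadratic term has either sign. This gives humps at all levels slightly below $H(\mu)$ and dips at all levels slightly above it. Adding a small positive constant to the rewards in the humps makes the two ranges overlap. Both equalities therefore fail in some game.

If only $\lambda_2$ is nonzero, then $H$ is an affine function plus $\lambda_2\bar\mu^2$. It is convex or concave, so $\Delta=0$. With three points in $X$ we can still remove the linear term in (6), and the quadratic coefficient is $\lambda_2$. Thus there is a hump or a dip, and Theorem 2 applies. If all the $\lambda_k$ vanish, $H$ is affine. □

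EXAMPLE 2. The second family penalizes shortfalls. Let $J=\mathbb R$ and $h(x,y)=x-\lambda\pi(y-x)$. Here $\pi$ rises continuously from 0 to 1 on $[c,c+d]$ and is constant on either side, with $c>0$ and $0<d<\lambda$. Since $\bar\mu-\lambda\le H(\mu)\le\bar\mu$, we have $\Delta\le\lambda$.

Consider laws with almost all their mass at $-c-d$. Such a law has $H$ close to $-\lambda$ if its mean is 0, and close to $-d$ if its mean is $-d$. The first kind turns into the second when we mix in a little of a very negative point mass, which has very low $H$. The second turns into the first when we mix in a little of a very large point mass, which has very high $H$. Hence $\Delta\ge\lambda-d$. For small $d$, nearly the whole penalty can depend on which limit is paid. □

Now let $h(x,y)=x-\lambda(x-y)^2$ with $\lambda>0$. For each *target* $y\in[\min r,\max r]$ define the stage payoff $g_y=r-\lambda(r-y)^2$. For $w\in\mathbb R^{\mathscr S}$ put

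$$(\Phi w)(s)=\max_y\ \big[\text{value of }\Gamma(\mathscr S,w,g_y)\text{ at }s\big].$$

THEOREM 3. *For this $h$, the common value $\nu=\underline\nu=\overline\nu$ is the least fixed point of $\Phi$. If $w_0$ is the constant vector $\min f$, then $\Phi^kw_0$ increases to $\nu$.*

PROOF. The function $f(z)=(r-\lambda r^2)\cdot z+\lambda(r\cdot z)^2$ is convex, and its tangent at $z$ is $g_y$ with $y=r\cdot z$. In particular $g_y\le f$ on $\mathscr Z$. The operator $\Phi$ is monotone and nonexpansive in the maximum norm, and $\Phi w\ge w$ because player 1 may quit.

Let player 1 follow a strategy from (C) for $\Gamma(\mathscr S,\underline\nu,g_y)$. In place of quitting, let him switch to a strategy that guarantees $\underline\nu-\epsilon$. Since $g_y\le f$, this shows that $\Phi\underline\nu\le\underline\nu$. Thus $\underline\nu$ is a fixed point.

If $w$ is any fixed point, all the games $\Gamma(\mathscr S,w,g_y)$ have value $w$. Proposition 3 with $F=f$, used against strategies that never quit, gives $\overline\nu\le w$. This proves the first statement.

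The sequence $\Phi^kw_0$ increases and is bounded by $\nu$. Its limit is a fixed point by continuity, and so it equals $\nu$. □

In words, player 1 loses nothing if he must announce a target and pay for squared deviations from it, provided he may revise the target finitely often.

EXAMPLE 3. In the Big Match [4], player 2 chooses $b\in\{0,1\}$. Player 1 either continues, with reward $b$, or absorbs, with reward $1-b$ forever. Let $\varphi(t)=t-\lambda t(1-t)$, and let $y\in(0,1)$ solve $\varphi(y)=1-y$. By choosing $b=1$ independently with probability $y$, player 2 holds the payoff to $1-y$.

In $\Gamma(\mathscr S,\nu,g_y)$, let player 1 quit after absorption. He then faces an ordinary Big Match. If $b=1$ has probability $t$, the absorbing row pays $1-t$ and the other row pays $\varphi(y)+\varphi'(y)(t-y)$. These lines cross at $t=y$ with slopes of opposite signs, so $1-y$ solves (A) for every $\theta$. Hence $\nu=\Phi\nu\ge1-y$, and

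$$\nu=1-y=\frac{\lambda+2-\sqrt{\lambda^2+4}}{2\lambda}.\qquad\square$$

7.1. *Computational considerations.* Theorem 3 allows the value to be found exactly by quantifier elimination, a method used for ordinary games in [7].

COROLLARY 2. *If $p$, $r$ and $\lambda$ are rational, then $\nu(s)$ is algebraic. For rational $c$, whether $\nu(s)\le c$ can be decided in polynomial space.*

PROOF. By Theorem 3 and (B), $\nu(s)\le c$ if and only if there is a $w$ with $w(s)\le c$ that has the following property. For every target $y$ and every $\epsilon>0$, there are $0<\theta<\min\{\epsilon,1\}$, a vector $u\le w+\epsilon$, and optimal mixed actions for both players showing that $u$ solves (A) for $\Gamma(\mathscr S,w,g_y)$.

This is a formula over the real field, of polynomial size, with rational coefficients and three blocks of quantifiers. By the Tarski–Seidenberg theorem, the endpoint of the half-line of admissible $c$ is algebraic. Sentences with a fixed number of quantifier blocks can be decided in polynomial space [18]. □

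**8. Conclusion.** An opponent separates the two criteria of [1]. The expected time-average variability has an unambiguous value in all games exactly when no level carries both a hump and a dip, and in general its worst-case ambiguity is $\Delta$. The time-average expected variability has a value in all games exactly when there are no humps or dips at all. For the variance penalized reward, only the first criterion always has a value, and Theorem 3 identifies it.

The following questions remain open.

1. When $\Delta>0$, can $\underline\nu$ and $\overline\nu$ be computed for a given game, for instance for the mean absolute deviation?
2. What is the supremum of $\overline\kappa-\underline\kappa$ over all games? Theorem 2 decides only whether it is zero.
3. For the variance penalized reward, do the values of the $n$-epoch games with payoff $E[N_n]$ always converge?

**References**

[1] Baykal-Gürsoy, M. and Ross, K. W. (1992). Variability Sensitive Markov Decision Processes. *Math. Oper. Res.* **17** 558–571.

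[2] Bewley, T. and Kohlberg, E. (1976). The Asymptotic Theory of Stochastic Games. *Math. Oper. Res.* **1** 197–208.

[3] Blackwell, D. (1956). An Analog of the Minimax Theorem for Vector Payoffs. *Pacific J. Math.* **6** 1–8.

[4] Blackwell, D. and Ferguson, T. S. (1968). The Big Match. *Ann. Math. Statist.* **39** 159–163.

[5] Chatterjee, K. (2007). Concurrent Games with Tail Objectives. *Theoret. Comput. Sci.* **388** 181–198.

[6] Chatterjee, K. and Doyen, L. (2016). Perfect-Information Stochastic Games with Generalized Mean-Payoff Objectives. *Proc. LICS 2016*.

[7] Chatterjee, K., Majumdar, R. and Henzinger, T. A. (2008). Stochastic Limit-Average Games Are in EXPTIME. *Internat. J. Game Theory* **37** 219–234.

[8] Chen, T., Forejt, V., Kwiatkowska, M., Simaitis, A. and Wiltsche, C. (2013). On Stochastic Games with Multiple Objectives. *Proc. MFCS 2013*.

[9] Filar, J. A., Kallenberg, L. C. M. and Lee, H. M. (1989). Variance-Penalized Markov Decision Processes. *Math. Oper. Res.* **14** 147–161.

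[10] Flesch, J., Laraki, R. and Perchet, V. (2018). Approachability of Convex Sets in Generalized Quitting Games. *Games Econom. Behav.* **108** 411–431.

[11] Gimbert, H. and Kelmendi, E. (2023). Submixing and Shift-Invariant Stochastic Games. *Internat. J. Game Theory* **52** 1179–1214.

[12] Hart, S. and Mas-Colell, A. (2001). A General Class of Adaptive Strategies. *J. Econom. Theory* **98** 26–54.

[13] Maitra, A. and Sudderth, W. (1998). Finitely Additive Stochastic Games with Borel Measurable Payoffs. *Internat. J. Game Theory* **27** 257–267.

[14] Martin, D. A. (1998). The Determinacy of Blackwell Games. *J. Symbolic Logic* **63** 1565–1581.

[15] Mertens, J.-F. and Neyman, A. (1981). Stochastic Games. *Internat. J. Game Theory* **10** 53–66.

[16] Milman, E. (2006). Approachable Sets of Vector Payoffs in Stochastic Games. *Games Econom. Behav.* **56** 135–147.

[17] Neyman, A. (2026). The Big Match under Translation-Invariant Charges. arXiv:2610.19646.

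[18] Renegar, J. (1992). On the Computational Complexity and Geometry of the First-Order Theory of the Reals, I–III. *J. Symbolic Comput.* **13** 255–352.

[19] Shapley, L. S. (1953). Stochastic Games. *Proc. Nat. Acad. Sci. U.S.A.* **39** 1095–1100.

[20] Shimkin, N. and Shwartz, A. (1993). Guaranteed Performance Regions in Markovian Systems with Competing Decision Makers. *IEEE Trans. Automat. Control* **38** 84–95.
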